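# The Path Length of Gram–Schmidt Forward Regression under Factor Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gram–Schmidt forward regression (GSFR) divides each residual covariance by the norm of the orthogonalized predictor plus a stabilizer $\rho$. The division is meant to protect against collinearity, and the stabilizer is usually treated as a numerical device. We ask how many steps GSFR needs to collect $s$ relevant predictors when $r$ common factors explain all but a fraction $\delta$ of each predictor's variance. We determine the population worst case, up to absolute constants, for all $s\ge3$, $r$, $\delta$ and $\rho$. Without a stabilizer, it has order $s$ for one factor, $s/\sqrt\delta$ for two, and $s/\delta$ for three or more. With $\rho\ge1$, a range that includes the orthogonal greedy algorithm, it is $O(s+r\log r)$ however strong the collinearity. The upper bound extends to noisy samples from approximate factor models. We also give a two-factor model in which a small stabilizer misses every relevant predictor for $n/2$ steps, while $\rho=1$ finds them all in a bounded number of steps.

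## 1 Introduction

Variable screening is commonly studied in the linear model
$$y=\sum_{j=1}^p\beta_jx_j+\varepsilon, \tag{1.1}$$
where $p$ may be much larger than the sample size $n$ and at most $s$ coefficients are nonzero. In macroeconomic panels, asset returns and spectra, the predictors are often highly correlated because a few common factors drive them. A screening method must then find the relevant variables among many close substitutes.

Greedy procedures do this by adding one variable at a time. The orthogonal greedy algorithm (OGA) takes the predictor most correlated with the residual (Ing and Lai, 2011). Forward regression takes the one that most reduces the residual sum of squares (Wang, 2009). Chen, Gao, Jiang and Tsay (2025) propose GSFR, a form of forward regression intended for strongly collinear designs. They add a stabilizer to the denominator of its score and recommend a very small value for it. Their theory keeps the sparse eigenvalues bounded away from zero, and gives GSFR the same rate as OGA.

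This leaves open how the normalization and the stabilizer behave when collinearity becomes severe. We study the question through the *path length*, the step at which the last relevant predictor enters. Chen et al. call it the optimal model size, and their stopping rule estimates it. No stopping rule can return a smaller model that contains all relevant variables.

Several lines of work are related. Iteration bounds based on sparse eigenvalues (Natarajan, 1995; Zhang, 2011; Somani et al., 2018) grow at least like $s/\delta$ when the smallest eigenvalue is $\delta$. For unrestricted designs, dependence on conditioning cannot be avoided by forward regression (Foster et al., 2015) or, under a complexity hypothesis, by any efficient method (Lin et al., 2026). Luo and Chen (2011) observed that forward regression favors candidates correlated with those already selected, and Soussen et al. (2013) compared exact recovery conditions for the two greedy rules. Factor structure can also be removed before selection (Fan et al., 2020; Jiang et al., 2024) or handled by a suitably scaled Lasso (Kelner et al., 2024).

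The closest techniques are the determinant arguments of DeVore et al. (2013) and Li and Siegel (2024). In our setting, a volume argument of that kind costs $r\log(1/\delta)$ steps. We remove the dependence on $\delta$ by applying it to residual covariances normalized by their maxima.

We make three contributions. First, we find the exact order of the worst-case path length in all four parameters. It shows that the Gram–Schmidt normalization makes the path sensitive to factor strength, and that a constant stabilizer removes this sensitivity. Second, we prove a prediction bound and sure screening from a number of steps that does not grow with factor strength. Third, we show that a small stabilizer can destroy sure screening altogether.

Section 2 defines the procedures and gives a motivating example. Section 3 states the results, Section 4 evaluates the example, and Section 5 concludes. All proofs are in the Supplementary Material.

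## 2 Methodology

All variables have mean zero, and $Ex_j^2=1$. Write $y(\mathbf x)=\sum_j\beta_jx_j$ and $N=\{j:\beta_j\ne0\}$. The inner product $\langle u,v\rangle$ is $E(uv)$ in the population and the average of $uv$ in a sample. We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

### 2.1 GSFR and OGA

Given a selected set $J$, let $\perp$ denote the residual after projection on $\{x_j:j\in J\}$, and put
$$c_j=\langle y^\perp,x_j\rangle,\qquad d_j=\|x_j^\perp\|.$$
GSFR starts from $J_0=\emptyset$ and adds the index $j\notin J$ that maximizes
$$\frac{|c_j|}{d_j+\rho}. \tag{2.1}$$
Ties go to the smallest index. After $m$ steps the selected set is $J_m$ and the least squares fit is $\hat y_m$.

The value $\rho=0$ gives forward regression. For $\rho=\infty$ we maximize $|c_j|$, which gives OGA. Chen et al. use $\rho=\rho_1(\log p/n)^{1/2}$ and suggest $\rho_1=10^{-6}$.

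### 2.2 A Motivating Example Where GSFR May Fail

**Example 1.** Let $f_1,f_2,e_1,\dots,e_p$ be independent standard normal variables. Set $y=x_1+x_2+\varepsilon$, where
$$x_{1,2}=\sqrt{\tfrac{1-\delta}2}\,(f_1\pm f_2)+\sqrt\delta\,e_{1,2},\qquad x_j=\sqrt{1-\delta}\,f_1+\sqrt\delta\,e_j\quad(j\ge3).$$

For small $\delta$, every rule first selects an irrelevant predictor, since it is the best proxy for $f_1$. The relevant predictors then have the largest residual covariances, and OGA selects one of them. However, they still contain $f_2$, so their $d_j$ is about $1/\sqrt2$, whereas the irrelevant predictors have $d_j$ of order $\sqrt\delta$. Forward regression therefore continues to select irrelevant predictors for about $\delta^{-1/2}$ steps.

### 2.3 The Worst-Case Path Length

For $0<\delta<1$, consider the designs
$$x_j=b_j'f+\sqrt\delta\,e_j,\qquad b_j\in\mathbb R^r,\quad |b_j|^2=1-\delta, \tag{2.2}$$
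where the $r$ coordinates of $f$ and the $e_j$ are orthonormal. Examples 3 and 5 of Chen et al. have this form after standardization. Let $\tilde k=\min\{m:N\subseteq J_m\}$ for the population algorithm. Define
$$K_\rho(s,r,\delta)=\sup\tilde k,$$
where the supremum runs over all $p$, all designs (2.2), and all $\beta$ with at most $s$ nonzero entries.

## 3 Theoretical Properties

The results involve the quantities
$$t=\frac{\sqrt\delta+\rho}{1+\rho},\qquad S=\frac s{t^2},\qquad \Lambda=r\log\big(2\min\{r,1/\delta\}\big),$$
with $t=1$ when $\rho=\infty$, and
$$H=\min\left\{\frac s\delta,\ S+\frac{\Lambda}{\log(2+\Lambda/S)}\right\}.$$

**Theorem 1.** *For all $s\ge3$, $0<\delta<1$ and $0\le\rho\le\infty$,*
$$K_\rho(s,1,\delta)=s,\qquad K_\rho(s,2,\delta)\asymp\frac st,\qquad K_\rho(s,r,\delta)\asymp H\quad(r\ge3).$$

**Remark 1.** The two ends of the range of $\rho$ give the following orders.

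| Number of factors | $\rho\le\sqrt\delta$ | $\rho\ge1$, supremum over $\delta$ |
|---|---|---|
| $r=1$ | $s$ | $s$ |
| $r=2$ | $s/\sqrt\delta$ | $s$ |
| $r\ge3$ | $s/\delta$ | $s+\dfrac{r\log r}{\log(2+s^{-1}r\log r)}$ |

Three factors make forward regression as slow, in order, as any design with smallest eigenvalue $\delta$ can. For small $\delta$, it takes order $s/\delta$ factors to slow OGA to the same extent. One might expect OGA to spend a bounded number of steps per factor, but this is false: for $s=r\to\infty$, its worst case has order $r\log r/\log\log r$.

We next turn to samples, and allow correlated idiosyncratic components with unequal variances.

**Assumption 1.** The data are $n$ independent copies of (1.1), with $p\ge3$. The predictors are jointly Gaussian, and $\varepsilon\sim N(0,\sigma^2)$ is independent of them.

**Assumption 2.** We have $x_j=b_j'f+u_j$, where $f\in\mathbb R^r$, the vector $(f,u_1,\dots,u_p)$ is Gaussian, and $Eu_j^2\le\kappa\delta$ for some $\kappa\ge1$.

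**Assumption 3.** The covariance matrix of any $m+s$ or fewer predictors has smallest eigenvalue at least $\delta$.

These assumptions do not require pervasive factors, a bounded largest sparse eigenvalue, or an $\ell_1$ bound on regressions among the predictors. They allow $\delta$ to tend to zero at any rate.

**Theorem 2.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that Assumptions 1 to 3 hold, $C_0\kappa H\le m\le p$, and $n\ge C_1m\log p$. Then, with probability at least $1-1/p$,*
$$E\big[\{y(\mathbf x)-\hat y_m(\mathbf x)\}^2\mid\text{data}\big]\le C_2\frac{\sigma^2m\log p}{n}.$$
*On the same event, $N\subseteq J_m$ provided that $\delta\min_{j\in N}\beta_j^2>C_2\sigma^2m\log p/n$.*

**Remark 2.** For $\rho\ge1$ and bounded $\kappa$, one may take $m\asymp s+r\log r$. The step count, the sample size requirement and the prediction bound are then free of $\delta$, although the factors are never estimated. The sample size is within a factor $O(\log 2r)$ of the one that Kelner et al. (2024) state for the Lasso with oracle scaling. The screening condition involves $\delta$ because $\delta\beta_j^2$ measures the signal that other predictors cannot reproduce. We do not claim that its factor $m$ is sharp.

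Finally, the delay in Example 1 can become a complete failure in a sample.

**Theorem 3.** *In Example 1, let Assumption 1 hold with $0\le\sigma\le1$. Suppose that $n\to\infty$, $\log p/\log n\to\infty$, $\log p/n\to0$, and*
$$\rho^2\le\delta\le10^{-4}\,\frac{\log p}{n}.$$
*Then $P(N\cap J_{\lfloor n/2\rfloor}=\emptyset)\to1$.*

**Remark 3.** Take $\delta=10^{-4}\log p/n$ and let $\sigma$ be a sufficiently small absolute constant. Theorem 3 covers every $\rho_1\le0.01$, including the suggested value. On the same data, Theorem 2 shows that any $\rho\ge1$ finds both relevant predictors in a bounded number of steps, with probability tending to one. There is no conflict with the screening theorem of Chen et al., in which $\delta$ is fixed.

## 4 Numerical Properties

The population path in Example 1 can be evaluated exactly from formula (B.3) below, so no simulation is needed. The table gives the number of irrelevant predictors selected before the first relevant one.

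| $\delta$ | $\rho=0$ | $\rho=0.1$ | $\rho=1$ | OGA |
|---|---|---|---|---|
| $10^{-2}$ | 9 | 5 | 2 | 1 |
| $10^{-4}$ | 99 | 10 | 2 | 1 |
| $10^{-6}$ | 999 | 11 | 2 | 1 |

The counts track $1/t$, as in Theorem 1. A milder effect in the same direction appears in Example 4 of Chen et al., where the relevant predictors also load on two factors. For $\theta=2$ and $n=200$, they report average best model sizes of 8.67 for GSFR and 7.62 for OGA.

## 5 Conclusion

Under factor collinearity, the stabilizer determines the worst-case path length of GSFR. A value below $\sqrt\delta$ leaves the procedure as vulnerable as ordinary forward regression. A constant value gives a bound that does not depend on factor strength, at no extra computational cost.

These are worst-case statements, and forward regression can still be better on particular designs. We have not treated idiosyncratic variances of very different sizes, or the behavior of the ratio stopping rule as $\delta\to0$.

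# Supplementary Material

## A Supporting Lemmas

This section is deterministic. We work in an inner product space and assume the following.

- We have $\|x_j\|\le1$ and $x_j=\chi_j+u_j$, where the $\chi_j$ span at most $r$ dimensions and $\|u_j\|^2\le\kappa\delta$, with $\kappa\ge1$.
- Gram matrices of at most $m+s$ predictors have smallest eigenvalue at least $\delta$.
- The response is $y=y_0+\varepsilon$, with $y_0=\sum_j\beta_jx_j$.

Run GSFR for $m$ steps. Let $\varepsilon_V$ be the projection of $\varepsilon$ on $V=\operatorname{span}\{y_0,x_j:j\in J_m\}$.

**Proposition 1.** *If $m\ge C\kappa H$, then $\|\hat y_m-y_0\|\le3\|\varepsilon_V\|$.*

Let $\xi_l$ be the residual of $y$ on $J_{l-1}$, and let $c_l^*=\max_j|\langle\xi_l,x_j\rangle|$. Write the orthogonalized predictor selected at step $l$ as $x_{j_l}^\perp=d_lq_l$ with $\|q_l\|=1$, and put $\mu_l=\langle y,q_l\rangle$. All candidates have orthogonalized norm in $[\sqrt\delta,1]$, so (2.1) gives
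$$d_l|\mu_l|=|\langle\xi_l,x_{j_l}\rangle|\ge\frac{d_l+\rho}{1+\rho}\,c_l^*\ge\max(t,d_l)\,c_l^*. \tag{A.1}$$

Let $\tilde\xi_l$ be the residual of $y_0+\varepsilon_V$ on $J_{l-1}$, and let $R_l=\|\tilde\xi_l\|^2$. Then $\xi_l-\tilde\xi_l\perp V$, $R_l-R_{l+1}=\mu_l^2$, and $\hat y_m-y_0=\varepsilon_V-\tilde\xi_{m+1}$. The conclusion of Proposition 1 thus holds if $R_{m+1}\le4\|\varepsilon_V\|^2$. For the rest of this section we assume
$$R_{m+1}>4\|\varepsilon_V\|^2, \tag{A.2}$$
and show that $m\lesssim\kappa H$.

**Lemma 1.** *There are $\gamma_1\ge\dots\ge\gamma_m>0$ such that $\gamma_l\le c_l^*$ and*
$$\tau:=\sum_{l=1}^m\mu_l^2/\gamma_l^2\le64s/\delta.$$

*Proof.* Let $h$ be the nonincreasing step function on $(0,\infty)$ that equals $1/|\beta_j|$ on an interval of length $\beta_j^2$ for each $j\in N$, and is zero afterwards. Put $a(u)=\int_0^uh$. Then $a(u)/u$ is nonincreasing, and $\|\beta_T\|_1\le a(|\beta_T|^2)$ for all $T\subseteq N$. Hardy's inequality gives
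$$\int_0^\infty\{a(u)/u\}^2\,du\le4\int_0^\infty h^2\le4s.$$

Take $T=N\setminus J_{l-1}$. The eigenvalue condition and (A.2) give $\sqrt\delta\,|\beta_T|\le\sqrt{R_l}+\|\varepsilon_V\|\le2\sqrt{R_l}$. Also,
$$R_l=\langle\xi_l,y_0\rangle+\langle\tilde\xi_l,\varepsilon_V\rangle\le c_l^*\|\beta_T\|_1+R_l/2.$$
Hence $c_l^*\ge\gamma_l:=\gamma(R_l)$, where $\gamma(R)=R/\{2a(4R/\delta)\}$ is nondecreasing. Finally,
$$\tau=\sum_l\frac{R_l-R_{l+1}}{\gamma(R_l)^2}\le\int_0^\infty\frac{dR}{\gamma(R)^2}\le\frac{64s}\delta.\qquad\square$$

**Lemma 2.** *Let $S_1=256\kappa S$. If $m\ge\max(2r,eS_1)$, then $m\log(m/S_1)\le36\Lambda$.*

*Proof.* Write $\sigma_i$ for singular values in decreasing order. We use two standard facts (Horn and Johnson, 1991, Section 3.3). If $A-A_1$ has rank at most $r$, then $\sigma_{r+i}(A)\le\sigma_i(A_1)$. The product of the $k$ largest singular values is submultiplicative. Put $k=m-r\ge m/2$.

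Define the $m\times m$ matrix $A_{il}=\langle x_{j_i},\xi_l\rangle/c_l^*$. It is lower triangular with entries in $[-1,1]$, and $|A_{ll}|\ge t$ by (A.1). With the inequality of arithmetic and geometric means, this gives
$$(\det A)^2\ge t^{2m},\qquad\prod_{i\le r}\sigma_i(A)^2\le(m^2/r)^r.$$

In the definition of $A$ we may replace $\xi_l$ by $\zeta_l=\sum_{i=l}^m\mu_iq_i$. For $l<m$,
$$\frac{\zeta_l}{\gamma_l}-\frac{\gamma_{l+1}}{\gamma_l}\cdot\frac{\zeta_{l+1}}{\gamma_{l+1}}=\frac{\mu_l}{\gamma_l}q_l.$$
Let $Z$ be the lower bidiagonal matrix with unit diagonal and subdiagonal entries $-\gamma_{l+1}/\gamma_l$, and let $U_{il}=\langle u_{j_i},q_l\rangle$. Removing the contribution of the $\chi_j$, which has rank at most $r$, turns $A$ into
$$A_1=U\operatorname{diag}(\mu_l/\gamma_l)\,Z^{-1}\operatorname{diag}(\gamma_l/c_l^*).$$

The first two factors have squared Frobenius norms at most $m\kappa\delta$ and $\tau$. The last is a contraction. Since $\det Z=1$ and $\|Z\|\le2$, the $k$ largest singular values of $Z^{-1}$ have product at most $2^r$. Therefore
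$$t^{2m}\le\left(\frac{4m^2}r\right)^r\left(\frac{m\kappa\delta}k\right)^k\left(\frac\tau k\right)^k.$$
Lemma 1 now gives $(m/S_1)^k\le\{4m^2/(rt^2)\}^r\le m^{3r}$, so $m\log(m/S_1)\le6r\log m$. In particular $m\le6r\log m\le6r\sqrt m$, so $m\le36r^2$ and $\log m\le6\log(2r)$. This proves $m\log(m/S_1)\le36r\log(2r)$.

The same splitting, applied to the selected predictors themselves, bounds their Gram determinant:
$$\prod_ld_l^2\le(m/r)^r(m\kappa\delta/k)^k\le(2\kappa\delta)^m\delta^{-r}.$$
By (A.1),
$$\tau\ge t^2\sum_ld_l^{-2}\ge\frac{t^2m\,\delta^{r/m}}{2\kappa\delta}.$$
Lemma 1 then gives $m\log(m/S_1)\le r\log(1/\delta)$. The two bounds together prove the lemma. $\square$

*Proof of Proposition 1.* By (A.1), $|\mu_l|\ge\gamma_l$, so $m\le\tau\le64s/\delta$. If $m<eS_1$, we are done. If $eS_1\le m<2r$, then $m/S_1\le\min(r,1/\delta)$, so the conclusion of Lemma 2 holds in this case too.

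We may thus assume that $x=m/S_1$ and $z=\Lambda/S_1$ satisfy $x\log x\le36z$. If $x\ge\sqrt{2+z}$, then $x\le72z/\log(2+z)$. Otherwise $x\le(2+z)/\log(2+z)$. In both cases $x\lesssim1+z/\log(2+z)$. This function is increasing and $z\le\Lambda/S$, so
$$m\lesssim\kappa\{S+\Lambda/\log(2+\Lambda/S)\}.$$
Hence (A.2) forces $m\lesssim\kappa H$. $\square$

## B Proof of Theorem 1

Noise does not affect the population path, so we set $\varepsilon=0$. Proposition 1, with $\kappa=1$ and $m=\tilde k-1$, gives $K_\rho\lesssim H$. Clearly $K_\rho\ge s$.

For the remaining claims, multiply all predictors by $L=\delta^{-1/2}$. They become $x_j=e_j+b_j'f$, with $|b_j|^2=\lambda^2:=L^2-1$. Rule (2.1) now maximizes the *score* $|c_j|/\Delta(d_j)$, where
$$\Delta(d)=1-\vartheta+\vartheta d,\qquad\vartheta=(1+\rho L)^{-1}\in[0,1].$$
For $d\ge1$ we have $1\le\Delta(d)\le d$. Moreover,
$$\vartheta L\le\Delta(L)=1/t,\qquad\Delta(L/\sqrt2)\ge1/(\sqrt2\,t). \tag{B.1}$$

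Given $J$, the residual covariance matrix of $f$ is $P=(I+\sum_{j\in J}b_jb_j')^{-1}$. Put $T=N\setminus J$, $a_j=P^{1/2}b_j$ and $v=\sum_{j\in T}\beta_ja_j$. For $j\notin J$,
$$c_j=\beta_j+a_j'v,\qquad d_j^2=1+|a_j|^2. \tag{B.2}$$

### B.1 One factor

Change signs so that all loadings are equal. Then all $a_j$ equal some $a$, all $d_j$ agree, and $c_j=\beta_j+a^2\sum_{i\in T}\beta_i$. If $T\ne\emptyset$, some $j\in T$ satisfies $\beta_j\sum_{i\in T}\beta_i\ge0$. This predictor strictly beats every irrelevant one. Hence $K_\rho(s,1,\delta)=s$.

### B.2 Two factors

*Lower bound.* We may assume that $s$ is even. Since $K_\rho\ge s$, we may also assume $t\le1/5$, so that $L\ge5$. Give half of the relevant predictors the loading $\lambda(1,1)/\sqrt2$ and the other half $\lambda(1,-1)/\sqrt2$, all with coefficient 1. Add sufficiently many irrelevant predictors with loading $\lambda(1,0)$.

When $J$ consists of $k$ irrelevant predictors, put $h=\lambda^2/(1+k\lambda^2)$. By (B.2),
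$$(c_j,d_j^2)=\begin{cases}(sh/\sqrt2,\ 1+h),&j\notin N,\\ (1+sh/2,\ 1+h/2+\lambda^2/2),&j\in N.\end{cases} \tag{B.3}$$
An irrelevant predictor wins when $k=0$. For $k\ge1$ we have $1/(2k)\le h\le1$. The irrelevant score is then at least $sh/2$, and the relevant score is at most $\sqrt2\,t(1+sh/2)$. The former is larger whenever $sh\ge4t$, and so for all $k\le s/(8t)$. Thus $K_\rho\gtrsim s/t$.

*Upper bound.* Let $m=\tilde k$. Consider a step up to $m$ at which $k=|J|\ge4s/t$ and the winner $i$ is irrelevant. Let $\nu>0$ be its score. Since $P^{-1}$ has trace at least $k\lambda^2$, we can choose an eigenbasis in which $a_{j1}^2\le2/k$ for every $j$.

By (B.1), $|c_j|\le\nu/t$ for all $j$. Hence
$$\|\beta_T\|_1^2/s\le|\beta_T|^2\le\sum_{j\in T}\beta_jc_j\le\|\beta_T\|_1\,\nu/t.$$
It follows that $|a_{j1}v_1|\le(2/k)s\nu/t\le\nu/2$. Also $\Delta(d_j)\le3/2+\vartheta|a_{j2}|$. Therefore
$$|\beta_j+a_{j2}v_2|\le\nu(2+\vartheta|a_{j2}|)\qquad(j\notin J). \tag{B.4}$$

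Put $Q=\sum_{j\in T}a_{j2}^2$. Then $v_2(1+Q)=\sum_{j\in T}a_{j2}(\beta_j+a_{j2}v_2)$, and (B.4) gives
$$|v_2|\le\nu\,\frac{2\sqrt{sQ}+Q}{1+Q}\le2\nu\sqrt s.$$
The winner has $|c_i|\ge\nu$, so
$$|a_{i2}v_2|\ge\nu/2,\qquad a_{i2}^2\ge1/(16s). \tag{B.5}$$

Call $|a_j|^2$ the *leverage* of $j$. Selecting $i$ multiplies $\det P^{-1}$ by $1+|a_i|^2$, an identity familiar from Lai and Wei (1982). We use it to count two types of steps.

*Steps with $|v_2|<2\vartheta\nu$.* Here $\vartheta>0$, and the winner has leverage at least $1/(16\vartheta^2)$ by (B.5). The final determinant is at most $(1+mL^2)^2$, and $L\le1/(t\vartheta)$. There are thus at most $C\log(2m/t)$ such steps.

*Steps with $|v_2|\ge2\vartheta\nu$.* By (B.4) and (B.5), every unselected irrelevant $j$ satisfies $|a_{j2}|\le8|a_{i2}|$, and hence $|a_j|^2\le72|a_i|^2$. Moreover, $a_j$ is a multiple of $a_i$, with multiplier at most 8 in absolute value, plus a vector of length at most $9\sqrt{2/k}<4$. Once $i$ is selected, its loading has leverage below 1. After the first step of this type, all irrelevant leverages are therefore at most $12^2=144$.

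Suppose that a step of this type has winning leverage at most $h\le144$, and that the next $M$ steps of this type all have winning leverage above $h/2$. Omitting the other selections from $P^{-1}$ only increases these leverages. Comparing determinant and trace gives
$$(1+h/2)^M\le(1+36Mh)^2,$$
so $M\le C/h$. We sum this bound over successive halvings of $h$, which must stop at $1/(16s)$ by (B.5). There are thus $O(s)$ steps of the second type.

Adding the early steps and the relevant selections gives $m\le4s/t+Cs+C\log(2m/t)$. Hence $m\lesssim s/t$.

### B.3 Three or more factors

It remains to prove $K_\rho\gtrsim H$. If $L<2$, this follows from $K_\rho\ge s$, so assume $L\ge2$. Write the factors as $g_1,g_2,g_3$ and $f\in\mathbb R^q$, where $q=r-3$.

**Step 1: hiding the relevant predictors.** Let $x_0=e_0+\lambda g_1$. Take irrelevant predictors
$$x_i=\bar x_i+\eta\omega_ig_2,\qquad\bar x_i=e_i+\alpha_i\lambda g_1+b_i'f\qquad(i\in\mathcal I),$$
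subject to
$$\alpha_i^2\lambda^2+|b_i|^2+\eta^2\omega_i^2=\lambda^2. \tag{B.6}$$
The set $\mathcal I$ will contain $M\ge1$ pairs of *twins*. Twins share $(\alpha_i,b_i)$ and have opposite weights, with $1\le|\omega_i|\le3$. All other weights are zero, and $\eta=(18M)^{-1/2}$. Define
$$\bar y=\sum_i\omega_i\bar x_i=\sum_i\omega_ie_i.$$

Let $s_0=2\lfloor(s-1)/2\rfloor\ge s/2$. Add $s_0$ *hidden* predictors
$$e_j+s_0^{-1/2}g_2\pm(\lambda^2-1/s_0)^{1/2}g_3,$$
half with each sign. Let $y$ be their sum plus $\beta_0x_0$. For large $\beta_0$, the first selection is $x_0$.

Suppose that $0\in J\subseteq\{0\}\cup\mathcal I$. Let $\bar c_i,\bar d_i$ be computed from the response $\bar y$ and the predictors $x_0,\bar x_i$, whose Gram matrix we call $\Gamma$. With $\omega_0=0$, the Gram matrix of $x_0,x_i$ is $\Gamma+\eta^2\omega\omega'$. The Sherman–Morrison formula gives
$$c_i=\sqrt{s_0}\,\eta\pi\bar c_i,\qquad d_i^2=\bar d_i^2+\eta^2\pi\bar c_i^2,\qquad\pi=(1+\eta^2\omega_J'\Gamma_J^{-1}\omega_J)^{-1}.$$
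Here $\pi\in[1/2,1]$, because $\omega_J'\Gamma_J^{-1}\omega_J\le\|\bar y\|^2\le18M$. The score of $i\in\mathcal I\setminus J$ is thus $\sqrt{s_0}\,\eta\pi/F_i$, where
$$F_i=\frac{1-\vartheta}{|\bar c_i|}+\vartheta\left(\frac{\bar d_i^2}{\bar c_i^2}+\eta^2\pi\right)^{1/2}, \tag{B.7}$$
with $F_i=\infty$ if $\bar c_i=0$. In particular, one member of $\mathcal I$ beats another if it has both larger $|\bar c|$ and larger $|\bar c|/\bar d$.

A hidden predictor has $c_j=1+\pi\le2$ and $d_j\ge L/\sqrt2$, so its score is below $3t$. A member of $\mathcal I$ with $|\bar c_i|\ge1$ and $\bar d_i\le2$ has score at least $\sqrt{s_0}\,\eta/6$. This exceeds $3t$ if
$$M\le10^{-5}S. \tag{B.8}$$
Under (B.8), no hidden predictor is selected while such a member remains.

**Step 2: the bound $K_\rho\gtrsim S$.** This is trivial if $S<10^5$. Otherwise, let $\mathcal I$ consist of $M=\lfloor10^{-5}S\rfloor$ pairs with $b_i=0$ and $\omega_i=\pm1$. All of them have $\bar d_i^2\le2$. If neither twin of a pair is selected, their values of $\bar c_i$ differ by 2, so one has $|\bar c_i|\ge1$. By Step 1, $\tilde k\ge M$.

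**Step 3: a design that reuses the other factors.** Choose integers $1\le\ell\le q$ and $B\ge1$. Put $D=20\sqrt\ell$ and $G=21\sqrt\ell$, and suppose that
$$\vartheta G\le1,\qquad20G^B\le L,\qquad\text{and either }B=1\text{ or }G^{12B}\le q. \tag{B.9}$$

Take $\lfloor q/\ell\rfloor$ disjoint blocks of $\ell$ coordinate vectors $\mathbf e_j$ in $\mathbb R^q$. Each block defines an *episode* of $\ell+2$ predictors, with template vectors $\phi_i$:

- two twins, with $\phi_i=-\ell^{-1/2}\sum_{j\in\text{block}}\mathbf e_j$;
- one *decoy* for each $j$ in the block, with $\phi_i=D\mathbf e_j$.

A *stage* contains one episode per block. Its templates satisfy $I+\sum\phi_i\phi_i'\preceq G^2I$. The set $\mathcal I$ consists of the first $M\le B\lfloor q/\ell\rfloor$ episodes from stages $1,\dots,B$. Twins in stage $k$ have weights $\pm\omega^{(k)}$, where $\omega^{(k)}=1+2^{2-k}$.

We define the loadings recursively. With sums running over the stages before $k$, put
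$$\nu_k=1+\lambda^{-2}+\sum\alpha_i^2,\qquad\bar b_k=\nu_k^{-1}\sum\alpha_ib_i,\qquad Q_k=I+\sum b_ib_i'-\nu_k\bar b_k\bar b_k'.$$
Let $O_1,\dots,O_B$ be independent Haar orthogonal matrices. For $i$ in stage $k$, set
$$b_i=\alpha_i\bar b_k+Q_k^{1/2}O_k\phi_i,$$
where $\alpha_i$ is the largest solution of (B.6) in $[0.99,1]$.

The matrix $Q_k$ is the identity plus a weighted scatter matrix, and scatter is smallest about its own mean. Together with $|\sum\alpha_i\phi_i|\le G\sqrt{\nu_{k+1}}$ for the sum over stage $k$, this gives
$$Q_{k+1}\preceq G^2Q_k,\qquad|Q_k^{-1/2}(\bar b_{k+1}-\bar b_k)|\le G/\sqrt{\nu_{k+1}}. \tag{B.10}$$
Starting from $Q_1=I$ and $\bar b_1=0$, we obtain $|\bar b_k|\le G^k$ and $|b_i|\le2G^k$ by induction. By (B.9), the left side of (B.6) is then below $\lambda^2$ at $\alpha_i=0.99$, and it is at least $\lambda^2$ at $\alpha_i=1$. So the required solution exists. A complete stage has at least $q/2$ members, so $\nu_k\ge q/4$ for $k\ge2$. In particular $\nu_k\ge2^{k-1}$ for every stage $k$.

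In the barred system, project out $x_0$ and the stages before $k$. Let $\gamma$ be the residual of $\lambda g_1+\bar b_k'f$, and let $\tilde f$ be the residual of $O_k'Q_k^{1/2}f$. Block inversion of the precision matrix of $(\lambda g_1,f)$ shows that $\|\gamma\|^2=1/\nu_k$, and that the coordinates of $\tilde f$ are orthonormal and orthogonal to $\gamma$. A member of stage $k$ has residual
$$e_i+\alpha_i\gamma+\phi_i'\tilde f. \tag{B.11}$$

**Step 4: the order of selection.** Assume (B.8). We claim that, for suitable $O_1,\dots,O_B$, the algorithm completes the stages in order, one episode at a time. In each episode it selects a twin, then all the decoys, and then the other twin. We argue by induction along the path, with $k$ the current stage. By (B.11), members of untouched episodes have $\bar d_i^2\ge2$, whether they lie in stage $k$ or later.

*Between episodes*, the residual of $\bar y$ is the sum of $\omega_ie_i$ over the untouched episodes, so $\bar c_i=\omega_i$. A twin of stage $k$ has $\bar d_i^2\le2+1/\nu_k\le2(1+2^{-k})$. Since $\omega^{(k)}/\omega^{(k+1)}\ge1+2^{-k}$, it beats every later twin by (B.7). Decoys have score zero. The best member of $\mathcal I$ is thus a twin of stage $k$.

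*Within an episode*, label the selected twin $-$ and the other twin $+$. Their common part in (B.11) is
$$W=\alpha_+\gamma-\ell^{-1/2}\sum_{j\in\text{block}}\tilde f_j.$$
Let $^\circ$ denote the residual on all selected barred predictors except twin $-$. Put $\varsigma=\|W^\circ\|^2\le2$ and $\theta=\langle W^\circ,\gamma\rangle$, so that $|\theta|\le\sqrt\varsigma$. The residual of twin $+$ on the whole selected set is
$$\xi=e_++\frac{W^\circ-\varsigma e_-}{1+\varsigma}.$$
The residual of $\bar y$ is $\omega_+\xi$ plus the sum of $\omega_ie_i$ over the untouched episodes.

We show in Step 5 that we can arrange, for every member $i$ of a later stage,
$$|\langle W^\circ,(b_i-\alpha_i\bar b_k)'f\rangle|\le G^{-2}. \tag{B.12}$$
For untouched episodes of stage $k$, this inner product is zero. For an unselected decoy of the current episode, it equals $-D/\sqrt\ell=-20$. Writing $\hat c_i=|\bar c_i|/\omega^{(k)}$, we obtain the following bounds.

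| Candidate | $\hat c_i$ | $\bar d_i^2$ |
|---|---|---|
| Twin $+$ | $1+\varsigma/(1+\varsigma)<2$ | $1+\varsigma/(1+\varsigma)<2$ |
| Decoy of this episode | at least $(20-\sqrt2)/3>6$ | at most $G^2$ |
| Member of an untouched episode | at most $1+(\lvert\theta\rvert+G^{-2})/(1+\varsigma)<2$ | at least $2$ |

By (B.7) and (B.9), a decoy of this episode has
$$\omega^{(k)}F_i\le\tfrac16+\vartheta(G/6+1)<0.4.$$
Every other candidate in $\mathcal I$ has $\omega^{(k)}F_i\ge(1-\vartheta)/2>0.4$. The decoys therefore come first.

When all of them have been selected,
$$W^\circ=\alpha^*\gamma^\circ-\ell^{-1/2}\sum_j\frac{\tilde f_j-De_j}{1+D^2},\qquad\alpha^*=\alpha_++\frac{D\sum_j\alpha_j}{\sqrt\ell\,(1+D^2)}\ge1,$$
where $j$ runs over these decoys. The terms of the first sum are orthogonal to each other, to $\gamma$, and to the predictors projected out. Thus
$$\theta=\alpha^*\|\gamma^\circ\|^2\ge0,\qquad\varsigma=(\alpha^*)^2\|\gamma^\circ\|^2+(1+D^2)^{-1}>\theta+G^{-2}.$$
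Twin $+$ now has the largest $|\bar c_i|$ and the smallest $\bar d_i$, so it comes next.

At every step some twin has $|\bar c_i|\ge1$ and $\bar d_i\le2$. By Step 1, no hidden predictor interrupts this order. Hence $\tilde k\ge M\ell$.

The same comparisons apply with $M=1$, $\eta=0$, no hidden predictors, and $y=\beta_0x_0+\bar y$. The scores are then $1/F_i$, and the three relevant predictors are $x_0$ and the twins. This gives $\tilde k\ge\ell$ without condition (B.8).

**Step 5: verification of (B.12).** We may assume $B\ge2$. The order of selection within stage $k$, and hence each $W^\circ$ arising there, is determined by $O_1,\dots,O_k$. Put $w=E(W^\circ f)$. Bessel's inequality gives $|Q_k^{1/2}w|\le\sqrt2$. By (B.10), $|Q_h^{1/2}w|\le G^B$ for all stages $h\ge k$.

For $i$ in stage $k_1>k$,
$$b_i-\alpha_i\bar b_k=\alpha_i\sum_{h=k}^{k_1-1}(\bar b_{h+1}-\bar b_h)+Q_{k_1}^{1/2}O_{k_1}\phi_i.$$
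By (B.10), each term of the sum has inner product with $w$ at most $2G^{B+1}q^{-1/2}\le G^{B+1}q^{-1/3}$ in absolute value.

For the last term, condition on the earlier rotations. A coordinate of a uniform unit vector in $\mathbb R^q$ exceeds $u$ in absolute value with probability at most $2e^{-qu^2/2}$ (Ball, 1997). The last term therefore obeys the bound $G^{B+1}q^{-1/3}$ except with probability $2\exp(-q^{1/3}/2)$.

There are at most $(3Bq)^2$ pairs $(W^\circ,i)$. Since $B\le\log q$ and $q\ge21^{24}$, all these bounds hold together with positive probability. Their total is at most $BG^{B+1}q^{-1/3}\le G^{-2}$, by (B.9). Fixing such rotations proves (B.12).

**Step 6: choice of parameters.** If $r\le4$ or $tL<420$, then $H\lesssim S$ and Step 2 suffices. Otherwise take
$$\ell=\min\left\{\left\lceil\frac\Lambda S\right\rceil,\left\lfloor\Big(\frac{tL}{420}\Big)^2\right\rfloor,q\right\},\qquad B=\max\left\{1,\left\lfloor\frac{\log\min(q,L)}{12\log G}\right\rfloor\right\}.$$
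Then $G\le tL/20$, and (B.9) follows from (B.1). Take
$$M=\min\big\{B\lfloor q/\ell\rfloor,\ \max(1,\lfloor10^{-5}S\rfloor)\big\}.$$
Step 4 gives $K_\rho\ge M\ell\gtrsim\min(Bq,S\ell)$.

Write $\Lambda_1=\Lambda/\log(2+\Lambda/S)$. Since $\log G\lesssim\log(2+\Lambda/S)$, we have $Bq\gtrsim\Lambda_1$. Also $S\ell\gtrsim\min(\Lambda,s/\delta,Sq)$. Finally, $Sq\gtrsim\Lambda_1$. This is immediate if $S\ge\log(2r)$. Otherwise $\log(2+\Lambda/S)\gtrsim\log(2r)$, so $\Lambda_1\lesssim r$.

Thus $K_\rho\gtrsim\min(\Lambda_1,s/\delta)$. Together with Step 2, this proves $K_\rho\gtrsim H$. $\square$

## C Proof of Theorem 2

Write $\|\cdot\|_n$ for the sample norm, and note that $m\ge s$. We use the standard Gaussian singular value and chi-square bounds (Vershynin, 2018), with a union bound over at most $p^{2m}$ index sets. For large $C_1$, the following statements hold together with probability at least $1-1/p$.

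1. Every linear combination $z$ of at most $m+s$ predictors satisfies $\frac12Ez^2\le\|z\|_n^2\le2Ez^2$.
2. Every $j$ satisfies $\|u_j\|_n^2\le2\kappa\delta$.
3. For every $J$ of size $m$, the projection of the noise on the span of $y(\mathbf x)$ and $\{x_j:j\in J\}$ has squared sample norm at most $C\sigma^2m\log p/n$.

Equip the sample space with the norm $\|\cdot\|_n/\sqrt2$. The assumptions of Section A then hold with $(\delta,\kappa,\rho)$ replaced by $(\delta/4,4\kappa,\rho/\sqrt2)$. This changes $\kappa H$ by at most an absolute factor. For large $C_0$, Proposition 1 and statement 3 give
$$\|\hat y_m-y(\mathbf x)\|_n^2\lesssim\sigma^2m\log p/n.$$
The difference involves at most $m+s$ predictors, so statement 1 transfers the bound to the population.

If a relevant $j$ is missing from $J_m$, Assumption 3 makes the population error at least $\delta\beta_j^2$. This proves the screening claim. $\square$

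## D Proof of Theorem 3

Capital letters denote data vectors in $\mathbb R^n$. Run GSFR on the irrelevant predictors alone. This restricted path is independent of $F_2$, because neither $y$ nor those predictors involve $f_2$. It suffices to show that, with probability tending to one, its winner beats $x_1$ and $x_2$ at each of the first $\lfloor n/2\rfloor$ steps.

At the first step, the score of $x_3$ converges in probability to $\sqrt2$, and the relevant scores converge to 1. Call the first winner $j_1$. At a later step, let $u$ be the residual scaled to unit Euclidean length; the residual is nonzero almost surely. The scores are proportional to
$$\frac{|u'X_j|}{|X_j^\perp|+\rho\sqrt n}. \tag{D.1}$$

With probability tending to one, $|E_j|\le2\sqrt n$ for all $j$. We also have the familiar property of Gaussian polytopes that
$$\max_{j\ge3}v'E_j\ge\sqrt{\log p}-1\quad\text{for every unit vector }v. \tag{D.2}$$
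To check it, take a net of radius $1/(2\sqrt n)$ with at most $(1+4\sqrt n)^n$ points. At each point, the maximum is below $\sqrt{\log p}$ with probability at most $\exp(-p^{1/3})$ for large $p$. A union bound applies because $\log p/\log n\to\infty$. The bound on $|E_j|$ then extends the inequality to the sphere.

For $j\ge3$, we have $X_j-X_{j_1}=\sqrt\delta(E_j-E_{j_1})$. Hence $|X_j^\perp|\le4\sqrt{\delta n}$ and $u'X_j=\sqrt\delta\,u'(E_j-E_{j_1})$. Apply (D.2) to $u$ and $-u$, and use $\rho\le\sqrt\delta$. For some irrelevant predictor, necessarily unselected, (D.1) is at least
$$\frac{\sqrt{\log p}-1}{5\sqrt n}. \tag{D.3}$$

For $j=1,2$,
$$X_j=X_{j_1}/\sqrt2\pm\sqrt{(1-\delta)/2}\,F_2+\sqrt\delta\,(E_j-E_{j_1}/\sqrt2),$$
and the last term has length at most $4\sqrt{\delta n}$. By independence, with probability tending to one, $|u'F_2|\le2\sqrt{\log n}$ and $|F_2^\perp|^2\ge0.49n$ at all these steps. Thus $|X_j^\perp|\ge0.4\sqrt n$ for large $n$, and (D.1) is at most
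$$\frac{2\sqrt{\log n}+4\sqrt{\delta n}}{0.4\sqrt n}\le\frac{5\sqrt{\log n}+0.1\sqrt{\log p}}{\sqrt n}.$$
This is eventually smaller than (D.3). The full path therefore agrees with the restricted path for $\lfloor n/2\rfloor$ steps. $\square$
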